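\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kbar}{\bar{k}}
\newcommand{\Gbar}{\overline{G}}
\newcommand{\normf}[1]{\|#1\|_{L^2(\mu)}}
\newcommand{\rate}{\mathcal{O}_P([\log(n)/n]^{1/2})}

\title{A Short Proof of the Expert Estimation Rates\\ for Sigmoid Gating Mixture of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Ho and Rinaldo (2024) derived the sample efficiency of sigmoid gating in mixture of experts from two inverse inequalities, one for each regime of the gating parameters. Each bounds a Voronoi loss by the distance between regression functions, and each has its own proof by contradiction. We obtain both from one direct estimate. It uses Taylor's formula, compactness, bounded convergence and one application of the Cauchy--Schwarz inequality. The statistical rates then follow from Markov's inequality on a single net, without empirical process theory. Our proof needs less linear independence than the original, whose conditions cannot be met as printed, and we verify our hypotheses for GELU experts. One clause of the original result, on the limit of the estimator in the second regime, becomes false once the hypotheses are made satisfiable. We give a counterexample and prove the same rate toward the true parameters.
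\end{abstract}

\section{Introduction}
\label{sec:introduction}

A mixture of experts (MoE) \cite{jacobs} adds up the outputs of several sub-models, with weights that a gate computes from the input. The softmax gate forces these weights to sum to one. The sigmoid gate sets each weight separately and has performed well in experiments \cite{csordas}.

Nguyen, Ho and Rinaldo \cite{nhr} proposed a statistical explanation. Their main result is a pair of inverse inequalities, Theorems 2 and 5 of their paper, which turn a rate for the regression function into rates for the experts. Up to logarithms, these rates are $n^{-1/4}$ or $n^{-1/2}$, depending on the gating parameters. The known rate for over-specified experts under softmax gating is $n^{-1/4}$ \cite{softmax}. Our aim is a short and self-contained proof of the sigmoid result.

\textbf{Related works.} Combining a Taylor expansion with linear independence of derivatives goes back to Chen \cite{chen}; see also Ho and Nguyen \cite{honguyen}. Voronoi losses are due to Manole and Ho \cite{manole}. The proofs in \cite{nhr} take a sequence that violates the inequality, normalize its Taylor coefficients, extract their limits and apply Fatou's lemma. This scheme remains in use \cite{khalili}. Later papers extend the sigmoid analysis to quadratic scores \cite{yan}, normalized gates \cite{deepseek} and modified gates for classification \cite{pham}. We know of none that shortens the proof for the original model.

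Several tools below have precedents. Gassiat and van Handel \cite{gassiat} compare the distance between location mixtures with the size of their Taylor coefficients. Heinrich and Kahn \cite[Remark 3.1]{heinrich} make linear independence quantitative by minimizing over a sphere. We use both ideas. Direct inverse bounds by test functions appear in \cite{separation}, for Gaussian MoE with a known number of experts. Our regression bound is the classical argument by an exponential moment and a union bound, as in Barron and Cover \cite{barron}. Ghosh et al.\ \cite{ghosh} also use a single covering scale for MoE, in the empirical norm.

\textbf{Problem setup.} Let $\sigma(z):=1/(1+e^{-z})$, and let $h(x,\eta)$ be an expert function. A component is a triple $\theta=(\beta_0,\beta_1,\eta)$ in $\Theta\subset\bbR\times\bbR^d\times\bbR^q$. We record a mixing measure $G=\sum_{i=1}^{k'}\sigma(\beta_{0i})\delta_{(\beta_{1i},\eta_i)}$ as the list $(\theta_1,\ldots,\theta_{k'})$, and set
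\[
F(x,\theta):=\sigma(\beta_1^\top x+\beta_0)\,h(x,\eta),\qquad f_G(x):=\sum_{i=1}^{k'}F(x,\theta_i).
\]
The class $\cG_k(\Theta)$ of lists of length at most $k$ is the disjoint union of $\Theta,\Theta^2,\ldots,\Theta^k$. We observe
\[
Y_i=f_{G_*}(X_i)+\epsilon_i,\qquad i=1,\ldots,n,
\]
where the $X_i\sim\mu$ and $\epsilon_i\sim N(0,\nu)$ are all independent, and $G_*=(\theta_1^*,\ldots,\theta^*_{k_*})\in\Theta^{k_*}$ is unknown.

\textbf{Least squares estimation.} For a fixed $k>k_*$, the estimator $\widehat G_n$ minimizes $\sum_i(Y_i-f_G(X_i))^2$ over $\cG_k(\Theta)$. A true component is \emph{over-specified} if several fitted components are assigned to it. Following \cite{nhr}, Regime 1 is the case where every over-specified component has slope $\beta_{1j}^*=0$, and Regime 2 is the remaining case.

\textbf{Technical challenges.} The derivatives contributed by fitted components near the same true component are scalar multiples of one another, although \cite{nhr} treats them as independent. Linear independence therefore controls only sums such as $\sum_i\sigma''(\beta_{0i})\|\beta_{1i}\|^2$, and $\sigma''$ changes sign. Moreover, the experts are twice differentiable only pointwise in $x$, so the Taylor terms need not lie in $L^2(\mu)$.

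\textbf{Contributions.} The proof is shortened in three places.

\textbf{(C.1) One estimate for both regimes.} We measure the Taylor terms with $\rho(g)=\int\min\{|g|,1\}\,d\mu$, the usual gauge of convergence in probability. Both inverse inequalities then come from one triangle inequality, equation~\eqref{eq:key}. It replaces the two arguments by contradiction and their limits of normalized coefficients.

\textbf{(C.2) One inequality for the gates.} The weights near a true component sum to less than one. By Cauchy--Schwarz, this is enough to overcome the sign change of $\sigma''$ (Lemma~\ref{lem:gate}). No coefficient has to be tracked for the individual components of an over-specified cell.

\textbf{(C.3) No empirical process theory.} One net and Markov's inequality replace the bracketing entropy, the entropy integral and the general rate theorems invoked in \cite{nhr}.

We recover Theorem 2 of \cite{nhr} in full, and the inequality of its Theorem 5. We do not recover the last clause of Theorem 5, which says that $\widehat G_n$ approaches a misspecified mixing measure. That clause is false under satisfiable hypotheses, and Corollary~\ref{cor:truth} replaces it.

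\textbf{Outline.} Section~\ref{sec:prelim} gives the assumptions and the regression rate. Section~\ref{sec:rates} states the inverse inequality and specializes it to each regime. Section~\ref{sec:discussion} discusses its scope. Appendices~\ref{app:main} and~\ref{app:ident} contain the whole proof. Appendix~\ref{app:examples} contains examples and complements on which the proof does not depend.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and use multi-indices in $x^\alpha$ and $\partial^\gamma$. Derivatives of $h$ are taken in $\eta$. Functions that agree $\mu$-almost everywhere are identified unless we say otherwise. The constants $c,C>0$, and those hidden in $\lesssim$, depend neither on the fitted list nor on $n$.

\section{Preliminaries}
\label{sec:prelim}

We keep the three standing assumptions of \cite{nhr} throughout.

\textbf{(A.1) Compactness.} The set $\Theta$ is compact and $\mu$ has bounded support.

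\textbf{(A.2) Lipschitz experts.} The function $h$ is bounded and Lipschitz in $\eta$, uniformly over $x$ outside a $\mu$-null set.

\textbf{(A.3) Distinct experts.} No two of $\eta_1^*,\ldots,\eta^*_{k_*}$ coincide.

\begin{theorem}
\label{thm:regression}
Whatever the true gating parameters, $\normf{f_{\widehat G_n}-f_{G_*}}=\rate$.
\end{theorem}

The proof is in Appendix~\ref{app:regression}. To pass from functions to parameters, we need to know which lists give the same function.

\begin{definition}[Identifiability]
A \emph{splitting} of a list $G_\circ$ is obtained, up to order, by replacing zero or more components of the form $(\beta_0,0,\eta)$ by groups of components $(\beta_{0i},0,\eta)$ with $\sum_i\sigma(\beta_{0i})=\sigma(\beta_0)$. We call $G_\circ$ \emph{identifiable} if every $G\in\cG_k(\Theta)$ with $f_G=f_{G_\circ}$ is a splitting of $G_\circ$.
\end{definition}

Appendix B of \cite{nhr} obtains identifiability by taking distinct experts to be linearly independent, and applying this with gates as coefficients. We state explicitly what that step assumes.

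\textbf{(A.4) Independent experts.} Let $\eta_1,\ldots,\eta_\ell$ be distinct expert parameters occurring in $\Theta$, and let each $g_l$ be a linear combination of gates $x\mapsto\sigma(\beta_1^\top x+\beta_0)$. If $\sum_l g_l\,h(\cdot,\eta_l)=0$ $\mu$-almost everywhere, then every $g_l$ vanishes on $\bbR^d$.

\begin{proposition}
\label{prop:ident}
Under \textup{(A.4)}, every list in $\cG_k(\Theta)$ with distinct expert parameters is identifiable. In particular, $G_*$ is identifiable.
\end{proposition}

The proof is in Appendix~\ref{app:ident}. This is our only use of (A.4). Some assumption of this kind is unavoidable, since independence of the derivatives does not imply identifiability (Appendix~\ref{app:counter}).

\section{Convergence Rates for Expert Estimation}
\label{sec:rates}

We treat both regimes at once by working around a reference list $G_\circ=(\theta_1^\circ,\ldots,\theta_m^\circ)\in\cG_k(\Theta)$. Write $\omega=(\beta_1,\eta)$, and suppose that the atoms $\omega_j^\circ$ are distinct. Fix $0\le\kbar\le m$ such that $\beta_{1j}^\circ=0$ for all $j\le\kbar$.

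\textbf{Voronoi loss.} The cells of $G$ and their weight errors are
\[
\cA_j:=\{i:\|\omega_i-\omega_j^\circ\|\le\|\omega_i-\omega_l^\circ\|\text{ for all }l\},\qquad
W_j:=\sum_{i\in\cA_j}\sigma(\beta_{0i})-\sigma(\beta_{0j}^\circ).
\]
The loss is
\begin{align*}
\cD(G,G_\circ):={}&\sum_{j\le\kbar}\Big[|W_j|+\sum_{i\in\cA_j}\|\omega_i-\omega_j^\circ\|^2\Big]\\
&+\sum_{j>\kbar}\sum_{i\in\cA_j}\Big[|\beta_{0i}-\beta_{0j}^\circ|+\|\beta_{1i}-\beta_{1j}^\circ\|+\|\eta_i-\eta_j^\circ\|\Big].
\end{align*}
For $G_\circ=G_*$ this is the loss $\cD_1$ of \cite{nhr}. For $\kbar=0$ it is the loss $\cD_3$ of that paper.

\begin{definition}[Regularity]
\label{def:regular}
Suppose that, for $\mu$-almost all $x$, the function $h(x,\cdot)$ is differentiable at every $\eta_j^\circ$, and twice differentiable there when $j\le\kbar$. Write $h_j:=h(\cdot,\eta_j^\circ)$ and
\[
U:=\operatorname{span}\{x^\alpha\partial^\gamma h_j:\ |\alpha|\le1,\ |\gamma|=1,\ j\le\kbar\}.
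\]
We call $(G_\circ,\kbar)$ \emph{regular} if no nontrivial linear combination of the following functions lies in $U$:
\begin{equation}
\label{eq:family}
\begin{aligned}
&x^\alpha h_j\ \ (|\alpha|\le2)\quad\text{and}\quad\partial^\gamma h_j\ \ (|\gamma|=2), &&\text{for }j\le\kbar;\\
&\text{the entries of }\nabla_\theta F(\cdot,\theta_j^\circ), &&\text{for }j>\kbar.
\end{aligned}
\end{equation}
\end{definition}

Regularity is weaker than the conditions in \cite{nhr}. \emph{Weak identifiability} asks that the entries of $\nabla_\theta F$ be linearly independent at every finite set of distinct triples. It gives regularity for $\kbar=0$. \emph{Strong identifiability} adds to this family the first and second derivatives of $F$ in $(\beta_1,\eta)$ at $\beta_1=0$. Up to scalar factors, the enlarged family contains \eqref{eq:family} and the generators of $U$. It therefore gives regularity for every $\kbar$.

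\textbf{Example.} Let $h(x,(a,b))=\mathrm{GELU}(a^\top x+b)$. Suppose that $\mu$ has a density and that the first coordinate of $a$ is positive on $\Theta$. Then (A.4) holds, and $(G_\circ,\kbar)$ is regular whenever the $a_j^\circ$ are distinct (Appendix~\ref{app:gelu}). It matters here that we allow relations inside $U$, because every expert of the form $\varphi(a^\top x+b)$ satisfies $\nabla_ah=x\,\partial_bh$.

\begin{theorem}
\label{thm:main}
Let $G_\circ$ be identifiable and let $(G_\circ,\kbar)$ be regular. Then
\begin{equation}
\label{eq:inverse}
\normf{f_G-f_{G_\circ}}\gtrsim\cD(G,G_\circ)
\end{equation}
for all $G\in\cG_k(\Theta)$ such that
\begin{equation}
\label{eq:single}
|\cA_j|=1\quad\text{for every }j>\kbar.
\end{equation}
Suppose moreover that $m=k$, or that $\beta_{1j}^\circ\ne0$ for every $j>\kbar$. Then \eqref{eq:single} is automatic when the left side of \eqref{eq:inverse} is small, and \eqref{eq:inverse} holds for all $G\in\cG_k(\Theta)$.
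\end{theorem}

The proof is in Appendix~\ref{app:inverse}. The corollaries below are deduced in Appendix~\ref{app:corollaries}.

\subsection{Regime 1 of Gating Parameters}

In this regime, \cite{nhr} numbers the over-specified components $1,\ldots,\kbar$ and assumes that each of the others is fitted exactly once. This convention is \eqref{eq:single}, and we adopt it for both $G$ and $\widehat G_n$.

\begin{corollary}[Theorem 2 of \cite{nhr}]
\label{cor:one}
Let $G_*$ be identifiable and let $(G_*,\kbar)$ be regular. Under Regime 1,
\[
\normf{f_G-f_{G_*}}\gtrsim\cD_1(G,G_*)\qquad\text{and}\qquad\cD_1(\widehat G_n,G_*)=\rate.
\]
If $\kbar$ counts all true components of slope zero, the convention \eqref{eq:single} is not needed.
\end{corollary}

By (A.2), the over-specified experts are thus estimated at rate $[\log(n)/n]^{1/4}$, and the others at rate $[\log(n)/n]^{1/2}$.

\subsection{Regime 2 of Gating Parameters}

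Here the reference ranges over the set $\overline{\cG}_k(\Theta)$ of minimizers of $\normf{f_G-f_{G_*}}$ on $\cG_k(\Theta)\setminus\cG_{k_*}(\Theta)$. As in \cite{nhr}, these are taken to have $k$ distinct atoms. A ratio with zero denominator is read as $+\infty$.

\begin{corollary}[The inequality in Theorem 5 of \cite{nhr}]
\label{cor:two}
Suppose that every $\Gbar\in\overline{\cG}_k(\Theta)$ is identifiable, with $(\Gbar,0)$ regular. Then the ratio
\[
\normf{f_G-f_{\Gbar}}\big/\cD_3(G,\Gbar)
\]
has a positive infimum over $G\in\cG_k(\Theta)$ for each $\Gbar$, and over $\Gbar\in\overline{\cG}_k(\Theta)$ for each $G$.
\end{corollary}

The first infimum is the one treated in the proof in \cite{nhr}, and the second is the one in the statement there. That statement goes on to assert that $\inf_{\Gbar}\cD_3(\widehat G_n,\Gbar)=\rate$. However, $\widehat G_n$ is allowed to use only $k_*$ components, so the model is not misspecified. Appendix~\ref{app:counter} gives a counterexample. The parametric rate holds toward the truth instead.

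\begin{corollary}
\label{cor:truth}
Let $\kbar$ count all true components of slope zero, let $G_*$ be identifiable, and let $(G_*,\kbar)$ be regular. With probability tending to one, each true component of nonzero slope is fitted exactly once. Its parameters and its expert are estimated at rate $\rate$. In particular, if no true slope vanishes, then only first derivatives are needed, and $\cD_3(\widehat G_n,G_*)=\rate$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

The two inverse inequalities of \cite{nhr} are the same inequality at two reference lists. We close with two consequences of the proof and with its limits.

\textbf{(I.1) The source of the fast rate.} A nonconstant sigmoid gate is never a sum of two or more sigmoid gates. Compactness of $\Theta$ also keeps every fitted weight away from zero. Hence a good fit cannot assign several components to an input-dependent gate.

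\textbf{(I.2) The printed conditions must be weakened.} At the distinct triples $(0,0,\eta)$ and $(1,0,\eta)$, the derivatives $\partial F/\partial\beta_0$ are both multiples of $h(\cdot,\eta)$. Read literally, over all triples, weak and strong identifiability therefore hold for no expert. Theorems 2 and 5 of \cite{nhr} are then vacuously true, last clause included. Our proof makes no use of this observation.

\textbf{Limitations and future directions.} As in \cite{nhr}, the constants depend on the reference list. If the estimator is forced to use more than $k_*$ components, we obtain the parametric rate toward $\Gbar$ only under a quadratic growth condition (Appendix~\ref{app:forced}). We do not revisit the minimax lower bounds of \cite{nhr} or the softmax rates of \cite{softmax}.

\begin{thebibliography}{99}
\bibitem{barron} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37, 1991.
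\bibitem{chen} J.~Chen. Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics}, 23, 1995.
\bibitem{csordas} R.~Csord\'as, K.~Irie, and J.~Schmidhuber. Approximating two-layer feedforward networks for efficient Transformers. In \emph{Findings of EMNLP}, 2023.
\bibitem{gassiat} E.~Gassiat and R.~van Handel. The local geometry of finite mixtures. \emph{Transactions of the American Mathematical Society}, 366, 2014. arXiv:1202.3482.
\bibitem{ghosh} S.~Ghosh, H.~Nguyen, and A.~Rinaldo. Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.
\bibitem{heinrich} P.~Heinrich and J.~Kahn. Minimax rates for finite mixture estimation. arXiv:1504.03506, 2015.
\bibitem{honguyen} N.~Ho and X.~Nguyen. Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497, 2015.
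\bibitem{jacobs} R.~A. Jacobs, M.~I. Jordan, S.~J. Nowlan, and G.~E. Hinton. Adaptive mixtures of local experts. \emph{Neural Computation}, 3, 1991.
\bibitem{khalili} A.~Khalili, P.~Liu, H.~Nguyen, and N.~Ho. Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851, 2026.
\bibitem{manole} T.~Manole and N.~Ho. Refined convergence rates for maximum likelihood estimation under finite mixture models. In \emph{ICML}, 2022. arXiv:2202.08786.
\bibitem{deepseek} H.~Nguyen, T.~T. Doan, Q.~Pham, N.~D.~Q. Bui, N.~Ho, and A.~Rinaldo. On DeepSeekMoE: Statistical benefits of shared experts and normalized sigmoid gating. arXiv:2505.10860, 2025.
\bibitem{softmax} H.~Nguyen, N.~Ho, and A.~Rinaldo. On least square estimation in softmax gating mixture of experts. In \emph{ICML}, 2024. arXiv:2402.02952.
\bibitem{nhr} H.~Nguyen, N.~Ho, and A.~Rinaldo. Sigmoid gating is more sample efficient than softmax gating in mixture of experts. In \emph{NeurIPS}, 2024. arXiv:2405.13997.
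\bibitem{separation} H.~Nguyen, D.~Le, A.~Rinaldo, and N.~Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.
\bibitem{pham} T.~M. Pham, T.~Cao, V.~Nguyen, H.~Nguyen, N.~Ho, and A.~Rinaldo. Rethinking multinomial logistic mixture of experts with sigmoid gating function. arXiv:2602.01466, 2026.
\bibitem{yan} F.~Yan, H.~Nguyen, P.~Akbarian, N.~Ho, and A.~Rinaldo. Sigmoid self-attention has lower sample complexity than softmax self-attention: A mixture-of-experts perspective. arXiv:2502.00281, 2025.
\end{thebibliography}

\newpage
\appendix
\begin{center}
\textbf{\Large Supplement to ``A Short Proof of the Expert Estimation Rates for Sigmoid Gating Mixture of Experts''}
\end{center}

\section{Proof of Main Results}
\label{app:main}

By (A.1) and (A.2), the map $G\mapsto f_G(x)$ is bounded and Lipschitz on each $\Theta^{k'}$, uniformly over $x$ outside a $\mu$-null set.

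\subsection{Proof of Theorem~\ref{thm:regression}}
\label{app:regression}

For a fixed $G$, put $g:=f_G-f_{G_*}$ and
\[
L(G):=\sum_{i=1}^n\big[(Y_i-f_G(X_i))^2-(Y_i-f_{G_*}(X_i))^2\big]=\sum_{i=1}^n\big[g(X_i)^2-2\epsilon_ig(X_i)\big].
\]
Take $\lambda:=1/(4\nu)$ and integrate out the noise. Since $g$ is uniformly bounded, we get
\begin{equation}
\label{eq:moment}
\bbE\,e^{-\lambda L(G)}=\Big(\int e^{-g^2/(8\nu)}\,d\mu\Big)^n\le\big(1-c\normf{g}^2\big)^n\le e^{-cn\normf{g}^2}.
\end{equation}
Let $\mathcal N$ be a $1/n$-net of $\cG_k(\Theta)$ with $|\mathcal N|\lesssim n^{k(1+d+q)}$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
\[
cn\normf{f_G-f_{G_*}}^2\le\lambda L(G)+\log(n|\mathcal N|)\qquad\text{for all }G\in\mathcal N.
\]
Choose the $G\in\mathcal N$ nearest to $\widehat G_n$. Then $|f_G-f_{\widehat G_n}|\lesssim1/n$. As $L(\widehat G_n)\le0$, we have $L(G)\le Cn^{-1}\sum_i(1+|\epsilon_i|)=\mathcal O_P(1)$. The theorem follows from the triangle inequality. \qed

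\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:inverse}

\begin{lemma}
\label{lem:gate}
If $z,t\in\bbR^r$ and $p_0:=1-\sum_{i=1}^r\sigma(z_i)>0$, then
\[
p_0\sum_{i=1}^r\sigma'(z_i)^2t_i^2\le\sum_{i=1}^r\sigma''(z_i)t_i^2+\frac1{p_0}\Big(\sum_{i=1}^r\sigma'(z_i)t_i\Big)^2.
\]
\end{lemma}

\begin{proof}
For $i\ge1$, put $p_i:=\sigma(z_i)$ and $v_i:=\sigma'(z_i)t_i$. Let $v_0:=-\sum_{i\ge1}v_i$ and $I:=\sum_{l=0}^rv_l^2/p_l$. Applying Cauchy--Schwarz to $v_i=\sum_{l=0}^r(\mathbf 1_{l=i}-p_i)v_l$ gives $v_i^2\le p_i(1-p_i)I$. (This is the Cram\'er--Rao inequality for a categorical variable.) Since $\sigma'=\sigma(1-\sigma)$ and $\sigma''=\sigma'(1-2\sigma)$, the right side of the claim equals
\[
\sum_{i\ge1}\Big(\frac{v_i^2}{p_i}-\frac{v_i^2}{1-p_i}\Big)+\frac{v_0^2}{p_0}\ \ge\ I-\sum_{i\ge1}p_iI\ =\ p_0I\ \ge\ p_0\sum_{i\ge1}v_i^2.\qedhere
\]
\end{proof}

\textbf{Main proof.} Write $\cD:=\cD(G,G_\circ)$ and $\cE:=\normf{f_G-f_{G_\circ}}$. Since $\cD$ is bounded, only small values of $\cE$ matter. The function $\cE$ is continuous on the compact set $\cG_k(\Theta)$ and vanishes only at splittings of $G_\circ$. So when $\cE$ is small, $G$ is close to a splitting and has the same cells, which are disjoint. This proves that \eqref{eq:single} is automatic in the two stated cases, because no component with $j>\kbar$ can then be split. It also shows that, under \eqref{eq:single}, $\cD\to0$ as $\cE\to0$. It remains to bound $\cE/\cD$ from below for such $G$ when $\cD>0$ is small.

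\textbf{Step 1 - Taylor expansion.} For $i\in\cA_j$, put $u_i:=\eta_i-\eta_j^\circ$, and let $p_i,p_i',p_i''$ be the values of $\sigma,\sigma',\sigma''$ at $\beta_{0i}$. Expand $F(x,\theta_i)$ to second order in $\omega$ if $j\le\kbar$, and to first order in $\theta$ if $j>\kbar$. This gives $f_G-f_{G_\circ}=P_G+R_G$, where
\begin{align*}
P_G={}&\sum_{j\le\kbar}\Big\{\Big[W_j+\sum_{i\in\cA_j}p_i'\,\beta_{1i}^\top x+\frac12\sum_{i\in\cA_j}p_i''\,(\beta_{1i}^\top x)^2\Big]h_j+\frac12\sum_{i\in\cA_j}p_i\,u_i^\top(\nabla^2h_j)u_i\Big\}\\
&+\sum_{j>\kbar}\sum_{i\in\cA_j}(\theta_i-\theta_j^\circ)^\top\nabla_\theta F(x,\theta_j^\circ)
+\underbrace{\sum_{j\le\kbar}\sum_{i\in\cA_j}(p_i+p_i'\,\beta_{1i}^\top x)\,u_i^\top\nabla h_j}_{\in\,U}.
\end{align*}
For almost every $x$, we have $R_G(x)/\cD\to0$ as $\cD\to0$. This holds uniformly in the $\beta_{0i}$, since $\sigma$ and its first three derivatives are bounded.

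\textbf{Step 2 - Reading off the loss.} Let $V$ be the finite-dimensional space spanned by $U$ and the functions \eqref{eq:family}, and fix any norm $|\cdot|_V$ on it. By regularity, the coefficient of each function in \eqref{eq:family} is a well-defined linear functional on $V$. Hence $\|\theta_i-\theta_j^\circ\|\lesssim|P_G|_V$ for $i\in\cA_j$ and $j>\kbar$. For $j\le\kbar$, taking traces of the two quadratic forms in $P_G$, we also get
\begin{equation}
\label{eq:coefficients}
|W_j|+\Big\|\sum_{i\in\cA_j}p_i'\beta_{1i}\Big\|+\Big|\sum_{i\in\cA_j}p_i''\|\beta_{1i}\|^2\Big|+\sum_{i\in\cA_j}p_i\|u_i\|^2\lesssim|P_G|_V.
\end{equation}
The numbers $p_i$ and $p_i'$ are bounded away from zero by (A.1). So is $1-\sum_{i\in\cA_j}p_i=1-\sigma(\beta_{0j}^\circ)-W_j$ when $\cD$ is small. Lemma~\ref{lem:gate}, summed over the coordinates of the slopes, now yields
\[
\sum_{i\in\cA_j}\|\beta_{1i}\|^2\lesssim\Big|\sum_{i\in\cA_j}p_i''\|\beta_{1i}\|^2\Big|+\Big\|\sum_{i\in\cA_j}p_i'\beta_{1i}\Big\|^2\lesssim|P_G|_V.
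\]
The last step uses \eqref{eq:coefficients} and the boundedness of $\sum_ip_i'\beta_{1i}$. Every term of the loss has now been bounded, so $|P_G|_V\ge c_0\cD$ for a constant $c_0>0$.

\textbf{Step 3 - The triangle inequality.} Let $\rho(g):=\int\min\{|g|,1\}\,d\mu$. It is subadditive, nondecreasing in $|g|$, and at most $\normf{g}$. By bounded convergence, it is continuous under almost everywhere convergence. Thus $\rho(R_G/\cD)\to0$, and $\rho$ has a minimum $c_1>0$ on the compact sphere $\{P\in V:|P|_V=c_0\}$. By Step 2 and monotonicity, $\rho(P_G/\cD)\ge c_1$. Therefore, as $\cD\to0$,
\begin{equation}
\label{eq:key}
\frac{\cE}{\cD}\ \ge\ \rho\Big(\frac{P_G+R_G}{\cD}\Big)\ \ge\ \rho\Big(\frac{P_G}{\cD}\Big)-\rho\Big(\frac{R_G}{\cD}\Big)\ \ge\ c_1-o(1).
\end{equation}
This proves the theorem. \qed

\subsection{Proof of Corollaries~\ref{cor:one}--\ref{cor:truth}}
\label{app:corollaries}

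Corollaries~\ref{cor:one} and~\ref{cor:truth} follow from Theorem~\ref{thm:main} with $G_\circ=G_*$, together with Theorem~\ref{thm:regression} and (A.2). The first infimum in Corollary~\ref{cor:two} is the case $G_\circ=\Gbar$, $m=k$, $\kbar=0$.

For the second infimum, fix $G$ and recall that $\cD_3$ is bounded. If $f_G\ne f_{\Gbar}$ for every $\Gbar$, the numerator is bounded away from zero, because $\overline{\cG}_k(\Theta)$ is compact. Otherwise $G$ is a reordering of some minimizer. Theorem~\ref{thm:main} with $G_\circ=G$ then gives $\normf{f_G-f_{\Gbar}}\ge c_G\,\cD_3(\Gbar,G)$ for all $\Gbar$, with $c_G>0$. When the left side is small, $\Gbar$ is close to a reordering of $G$, and so $\cD_3(\Gbar,G)=\cD_3(G,\Gbar)$. \qed

\section{Identifiability of the Model}
\label{app:ident}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
Suppose that $f_G=f_{G_\circ}$. Group the terms by expert parameter and apply (A.4). Gates are positive, so the two lists use the same expert parameters. For each of them we obtain an identity $\sum_{i=1}^r\sigma(z_i(x))=\sigma(z(x))$ on $\bbR^d$. Here the $z_i$ are the affine scores in $G$, and $z$ is the score in $G_\circ$.

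If $r=1$, then $z_1=z$. Let $r\ge2$, and suppose that some score, say $z_1$, is not constant. Move along a line on which $z_1\to+\infty$. The sum stays below one, so $z\to+\infty$ and $z_2\to-\infty$. In the opposite direction we then have $\sigma(z_2)\to1$ and $\sigma(z)\to0$, which is impossible. Hence all the scores are constant, and $G$ is a splitting of $G_\circ$.
\end{proof}

\section{Additional Results}
\label{app:examples}

\subsection{Two Counterexamples}
\label{app:counter}

Take $d=q=k_*=1$ and $k=2$, with $\mu$ uniform on $[0,1]$. In both examples the expert is weakly identifiable once the triples are restricted to $\Theta$. Indeed, the nine first derivatives of $F$ are analytic in $x$ and have different orders of growth as $x\to+\infty$.

\textbf{Identifiability cannot be omitted.} Let $\Theta$ consist of $\theta_l=(0,l,l)$ for $l=1,2,3$. Choose a smooth $h$ with $h(x,\eta)=(1+(\eta-l)x^l)/\sigma(lx)$ for $\eta$ near $l$. The derivatives of $F$ at $\theta_l$ are $\sigma(-lx)$, $x\sigma(-lx)$ and $x^l$. Yet $F(\cdot,\theta_l)=1$ for every $l$, so every pair belongs to $\overline{\cG}_2(\Theta)$. For $G=(\theta_1,\theta_3)$ and $\Gbar=(\theta_1,\theta_2)$, we have $f_G=f_{\Gbar}$ and $\cD_3(G,\Gbar)>0$.

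\textbf{The estimator need not approach $\overline{\cG}_k(\Theta)$.} Let $h(x,\eta)=e^{\eta x^2}$. For a small $s>0$, let $\Theta$ consist of
\[
\theta^*=(0,s^2,0)\qquad\text{and}\qquad\theta_\pm=(-\log3,s^2,\pm s),
\]
and let $G_*=(\theta^*)$. The only true slope is nonzero. Assumption (A.4) holds by comparing growth, because a nonzero combination of gates is asymptotic to a nonzero multiple of some $e^{\lambda x}$.

Uniformly on $[0,1]$,
\[
F(x,\theta^*)=\tfrac12+\mathcal O(s^2),\qquad F(x,\theta_\pm)=\tfrac14(1\pm sx^2)+\mathcal O(s^2).
\]
The pair $(\theta_+,\theta_-)$ therefore approximates $f_{G_*}$ with error $\mathcal O(s^2)$. Up to order, every other pair has error at least $cs$, so $\Gbar=(\theta_+,\theta_-)$.

On the other hand, $\cG_2(\Theta)$ is finite and only $G_*$ represents $f_{G_*}$. By Theorem~\ref{thm:regression}, $\widehat G_n=G_*$ with probability tending to one. On this event, $\cD_3(\widehat G_n,\Gbar)\ge\log3$.

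\subsection{Forced Over-specification}
\label{app:forced}

Let $\widetilde G_n$ be the least squares estimator over $\cG_k(\Theta)\setminus\cG_{k_*}(\Theta)$, and let $\Gbar$ be as in Corollary~\ref{cor:two}. Suppose that, for some $\kappa>0$ and all $G$ in this class,
\[
\normf{f_G-f_{G_*}}^2-\normf{f_{\Gbar}-f_{G_*}}^2\ge\kappa\normf{f_G-f_{\Gbar}}^2.
\]
Then $\cD_3(\widetilde G_n,\Gbar)=\rate$.

To see this, define $g$ and $L$ as in Appendix~\ref{app:regression}, with $\Gbar$ in place of $G_*$. The summands of $L$ become $w(X_i)-2\epsilon_ig(X_i)$, where $w:=(f_G-f_{G_*})^2-(f_{\Gbar}-f_{G_*})^2$. We have $|w|\lesssim|g|$ and $\int w\,d\mu\ge\kappa\normf g^2$. Hence, for $0<\lambda\le1$,
\[
\int e^{-\lambda w+2\nu\lambda^2g^2}\,d\mu\le1-(\kappa\lambda-C\lambda^2)\normf g^2.
\]
For a small fixed $\lambda$, this gives the final bound in \eqref{eq:moment}. The rest of that proof is unchanged, and Corollary~\ref{cor:two} gives the claim.

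\subsection{GELU Experts}
\label{app:gelu}

We verify the example of Section~\ref{sec:rates}. Write $\varphi(z)=z\Phi(z)$ for GELU, where $\Phi$ is the standard normal distribution function. Then $\varphi'=\Phi+z\Phi'$ and $\varphi''=(2-z^2)\Phi'$.

\textbf{An independence property.} Let $z_j=a_j^\top x+b_j$ be distinct, with each $a_j$ having positive first coordinate. Suppose that
\begin{equation}
\label{eq:gelu}
\sum_j\big[A_j\Phi(z_j)+B_j\Phi'(z_j)\big]=0\quad\mu\text{-almost everywhere},
\end{equation}
where $A_j$ and $B_j$ are finite sums of terms $p(x)e^{\lambda^\top x}$ with $p$ a polynomial. We claim that all $A_j$ vanish, and that all $B_j$ vanish too if the $a_j$ are distinct.

By analyticity, \eqref{eq:gelu} holds on $\bbR^d$. Restricting to generic lines nearly parallel to the first axis, we may take $d=1$ and $a_j>0$. For $s>\lambda$,
\[
\int_\bbR e^{-sx}e^{\lambda x}\Phi(ax+b)\,dx=\frac1{s-\lambda}\exp\Big(\frac{(s-\lambda)^2}{2a^2}+\frac{(s-\lambda)b}{a}\Big).
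\]
Multiplying the integrand by $x$ acts as $-d/ds$. So for $p\ne0$, the transform of $p(x)e^{\lambda x}\Phi(ax+b)$ is
\[
\exp\big(s^2/(2a^2)+s(b/a-\lambda/a^2)\big)
\]
times a rational function with exactly one pole, at $\lambda$. With $\Phi'$ in place of $\Phi$, the rational function is a polynomial.

Distinct exponentials of this form are independent over the rational functions, as one sees by letting $s\to\infty$. Among the $\Phi$-terms that share one exponential, $\lambda$ determines $(a,b)$, so their poles cannot cancel. Hence all $A_j$ vanish. If the $a_j$ are distinct, the remaining terms decay at different Gaussian rates, so all $B_j$ vanish.

\textbf{Verification of the hypotheses.} After clearing the denominators of the gates, the first part of the claim gives (A.4). Now let the $a_j^\circ$ be distinct, and consider a linear relation among the functions \eqref{eq:family} and the generators of $U$. By the claim, the coefficients of $\Phi(z_j)$ and $\Phi'(z_j)$ vanish for each $j$.

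For $j\le\kbar$, the terms with index $j$ are $P\varphi(z_j)+Q\varphi'(z_j)+R\varphi''(z_j)$. Here $P,Q,R$ are polynomials of degree at most two, and the coefficients of $P$ and $R$ are those of the functions \eqref{eq:family}. We get $z_jP+Q=0$ and $z_jQ+(2-z_j^2)R=0$. Thus $\deg P\le1$, and $2-z_j^2$ divides $z_j^2P$. It follows that $P=R=0$.

For $j>\kbar$, the terms are $P\sigma'\varphi(z_j)+Q\sigma\varphi'(z_j)$, where $P,Q$ are affine and $\sigma,\sigma'$ are evaluated at the $j$-th gating score. The coefficient of $\Phi'(z_j)$ gives $Q=0$, and that of $\Phi(z_j)$ then gives $P=0$. Hence $(G_\circ,\kbar)$ is regular. \qed

\end{document}
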